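# Minimax-Optimal Binary Hashing for Angular Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Super-Bit locality-sensitive hashing (SBLSH) estimates the angle between two vectors in $\mathbb R^d$ from the Hamming distance of their $K$-bit codes, and it does so more accurately than independent sign random projections. We determine how accurate any data-independent binary code can be. Let $\arcsin\rho=\sum_j c_j\rho^j$ and $K=d^{\alpha+o(1)}$, where $\alpha>0$ is not an odd integer. Over all codes and all estimates that are affine in the Hamming distance, the minimax mean squared error is
$$\frac{1+o(1)}{K}\Big(\sum_{j>\alpha}c_j\Big)^2 .$$
For $K\le d$ we find the leading constant at every ratio $K/d$ and show that SBLSH attains it. For $\alpha>1$ the optimum is attained by a new code, which alters a vanishing fraction of the sign bits. When $1<\alpha<2$, its error is smaller than that of SBLSH, and of every other choice of hyperplanes, by a factor of at least $(\pi+2)/(\pi-2)\approx4.5$.

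## 1 Introduction

Binary locality-sensitive hashing (LSH) stores each data vector as a bit string and compares two strings by counting the positions where they differ. The cost of storage and comparison is fixed by the code length. The basic design problem is therefore to make this count as informative as possible at a given length.

### 1.1 Hamming Estimates of Angular Similarity

Let $a,b$ be unit vectors in $\mathbb R^d$ at angle $\theta=\theta_{a,b}$, and write $\rho=\cos\theta$ and $\sigma=\sin\theta$. A **code** is a random measurable map $h:\mathcal S^{d-1}\to\{-1,1\}^K$, and $D=D(a,b)$ is the Hamming distance between $h(a)$ and $h(b)$.

Sign-random-projection LSH (SRP-LSH) [4, 7] takes $h_i(a)=\operatorname{sgn}(v_i\cdot a)$ with independent Gaussian vectors $v_i$. The estimate $\pi D/K$ is then unbiased, with variance $\theta(\pi-\theta)/K$. Ji, Li, Yan, Zhang and Tian [12] introduced SBLSH, in which the $v_i$ are orthogonalized in batches of at most $d$. They proved that this keeps the mean and lowers the variance for $\theta\in(0,\pi/2]$. This leaves two questions. How much of the possible improvement does orthogonalization achieve? And what should be done when $K>d$, where the projections cannot all be orthogonal?

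We allow an arbitrary code and an arbitrary estimate $\hat\theta=A+BD$ with constants $A,B$. The bits need not come from hyperplanes, and the estimate may be biased. Define the **risk** and the **minimax risk** by
$$R=\sup_{\theta_{a,b}\ge1/K}\mathbb E(\hat\theta-\theta_{a,b})^2,\qquad R^*(K,d)=\inf_{h,A,B}R .$$
Near-duplicates are excluded so that the offset $A$ is not fixed by the case $a=b$. Our upper bounds extend to all pairs if negative estimates are replaced by zero. Put
$$\arcsin\rho=\sum_j c_j\rho^j=\rho+\tfrac16\rho^3+\tfrac3{40}\rho^5+\cdots,\qquad t_k=\sum_{j>k}c_j ,$$
so that $t_0=\pi/2$ and $t_1=t_2=\pi/2-1$.

**Main Theorem.** *Let $d\to\infty$ and $K=K(d)\to\infty$.*

*(i) If $K\le d$, then $KR^*(K,d)=\pi^2/4-K/d+o(1)$, and SBLSH with a single batch attains this value.*

*(ii) Fix an odd $k\ge1$. If $K/d^k$ grows faster than every power of $\log d$, and $K=o(d^{k+2})$, then $KR^*(K,d)\to t_k^2$.*

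Table 1: Limits of $K\times$ risk for $K=d^{\alpha+o(1)}$. For SRP-LSH the value is always $2.467$.

| Code length | SBLSH | Lower bound for all hyperplane codes | Optimum over all codes |
|---|---|---|---|
| $0<\alpha<1$ | 2.467 | 2.467 | **2.467** |
| $K=d$ | 1.467 | 1.467 | **1.467** |
| $1<\alpha<2$ | 1.467 | 1.467 | **0.326** |
| $2<\alpha<3$ | 1.467 | 1.134 | **0.326** |
| $3<\alpha<4$ | 1.467 | 0.956 | **0.163** |
| $4<\alpha<5$ | 1.467 | 0.842 | **0.163** |

Section 2 constructs the new code and proves the upper bound in (ii). Section 3 proves the lower bounds and analyzes SBLSH. The Main Theorem is the combination of Theorems 3, 4 and 5.

## 2 Shaped-Bit Locality-Sensitive Hashing

The idea is easiest to see for $k=1$. Write $\operatorname{sgn}x=\sqrt{2/\pi}\,x+r(x)$. The inner product of two SRP-LSH codes then splits into a linear part, two cross terms and a residual part. Orthogonalization removes the fluctuation of the linear part. Most of the remaining variance at $\theta=\pi/2$ is in the cross terms, one of which is proportional to
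$$b\cdot\sum_i r(v_i\cdot a)\,v_i .$$
The encoder of $a$ does not know $b$, but it does know the sum. When $K\gg d$, it can cancel the sum by moving each coordinate of its code by about $\sqrt{d/K}$. Such small moves can be realized in expectation by flipping few bits. The difficulty is to do this at all degrees up to $k$ and for all angles at once, while keeping the bias below $K^{-1/2}$.

**Notation and standard facts.** In this section $k,K,d$ are as in part (ii) of the Main Theorem, and
$$\delta=(d^k/K)^{1/2},\qquad \eta=\delta^{1/2}.$$
The variables $x,z$ are independent standard normals, $y=\rho x+\sigma z$, and $\varphi$ is the standard normal density. The orthonormal Hermite polynomials $H_j$ satisfy $H_j'=\sqrt j\,H_{j-1}$, $(\varphi H_{j-1})'=-\sqrt j\,\varphi H_j$, and
$$H_j(\rho x+\sigma z)=\sum_{l=0}^j\binom jl^{1/2}\rho^{j-l}\sigma^lH_{j-l}(x)H_l(z).\tag{1}$$
Hence $\mathbb E[g(x)g(y)]=\sum_j g_j^2\rho^j$ for $g=\sum_jg_jH_j$. Write $\operatorname{sgn}=\sum_js_jH_j$. Since $\mathbb E[\operatorname{sgn}x\operatorname{sgn}y]=\frac2\pi\arcsin\rho$, we have $s_j^2=\frac2\pi c_j$, which is nonzero exactly when $j$ is odd. Set
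$$W=\sum_{j>k}s_j^2=\tfrac2\pi t_k .$$

We use hypercontractivity [10, Chapter 5]: a polynomial $P$ of degree at most $M$ in any number of jointly Gaussian variables satisfies
$$\|P\|_p\le p^{M/2}\|P\|_2\qquad(p\ge2).\tag{2}$$

**Corrections.** Call a triple $(m,n,l)$ of nonnegative integers *admissible* if $l\le k$, $n+l>0$, and both $m+n$ and $m+l$ are odd. A **correction** is a finite family of real numbers $q_{mnl}$, indexed by admissible triples and independent of $d$ and $K$. Its polynomial is
$$Q(x,y,\rho)=\sum q_{mnl}\,\rho^mH_n(x)J_l(x,y,\rho),\qquad J_l=\sigma^lH_l\Big(\frac{y-\rho x}{\sigma}\Big).$$
Because $H_l$ has the parity of $l$, $J_l$ is a polynomial in $y-\rho x$ and $\sigma^2=1-\rho^2$. Let $M$ be the largest value of $m+n+2l$ in the family. Implied constants in this section depend only on $k$ and the correction.

Choose orthonormal coordinates on $a^\perp$. For a multi-index $\gamma$, let $H_\gamma(v)$ be the corresponding product of Hermite polynomials in the coordinates of the projection of $v$ onto $a^\perp$. Define
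$$Z^a_l(v,v')=\sum_{|\gamma|=l}H_\gamma(v)H_\gamma(v'),$$
$$L_a(v,v')=\sum\frac{q_{mnl}}{s_{m+l}\binom{m+l}{l}^{1/2}}\,H_m(v\cdot a)\,H_n(v'\cdot a)\,Z_l^a(v,v').$$
Let $v,v'$ be independent $\mathcal N(0,I_d)$ vectors. Lemma 1 below shows that
$$\mathbb E[L_a(v,v')L_b(v,v')]=\sum_{j\le M,\ j\text{ odd}}\lambda_j\rho^j,\qquad\lambda_j=O(d^k).\tag{3}$$
For large $d$ we may therefore define $g=\sum_j g_jH_j$ by
$$g_j=s_j\Big(1-\frac{\lambda_j}{(K-1)s_j^2}\Big)^{1/2}\ \text{ for odd }j\le M,\qquad g_j=s_j\ \text{ otherwise}.\tag{4}$$
Thus $g-\operatorname{sgn}$ is a polynomial of degree at most $M$ with coefficients $O(\delta^2)$.

---

**Algorithm 1** Shaped-Bit Locality-Sensitive Hashing

---

**Input:** dimension $d$, code length $K$, and a correction.

**Setup:** Draw $v_1,\dots,v_K$ independently from $\mathcal N(0,I_d)$. Partition the sphere into finitely many measurable cells of angular diameter less than $1/K$, and fix a representative of each. Give each cell its own independent thresholds $U_1,\dots,U_K$, uniform on $[-1-\eta,1+\eta]$.

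**Hashing:** Replace the input by the representative $a$ of its cell. Using that cell's thresholds, set
$$f_i(a)=g(v_i\cdot a)-\frac1{K-1}\sum_{j\ne i}L_a(v_i,v_j),\qquad h_i(a)=\operatorname{sgn}\big(f_i(a)-U_i\big).$$

**Estimate:** $\hat\theta=\frac\pi2-\frac\pi2(1+\eta)^2\,(1-2D/K)$.

---

The sums over $j$ can be shared among all $i$. Hence $f_1(a),\dots,f_K(a)$ cost $O(Kd^k)$ operations, which for $k=1$ is the same order as SBLSH. The thresholds of a cell can be drawn when it is first visited.

### 2.1 Unbiased Estimate

We first study the features $f_i$ before they are rounded to bits.

**Lemma 1.** *The kernel $L_a$ does not depend on the coordinates chosen on $a^\perp$, and it has the following properties.*

*(a) $\mathbb E_{v'}L_a(v,v')=0$ for every $v$.*

*(b) $\|L_a\|_2^2=O(d^k)$, and the integral operator with kernel $L_a$ on Gaussian $L^2$ has norm $O(1)$.*

*(c) $L_a$ is a polynomial of degree at most $M$ in $(v,v')$, and (3) holds.*

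*(d) $\mathbb E_v[g(v\cdot b)L_a(v,v')]=Q^g(v'\cdot a,v'\cdot b,\rho)$, where $Q^g$ is obtained from $Q$ by multiplying each $q_{mnl}$ by $g_{m+l}/s_{m+l}$.*

*Proof.* Let $u,u'$ be the projections of $v,v'$ onto $a^\perp$. Mehler's formula gives
$$\sum_l w^lZ^a_l(v,v')=(1-w^2)^{-(d-1)/2}\exp\frac{2w\,u\cdot u'-w^2(|u|^2+|u'|^2)}{2(1-w^2)} .$$
So $Z_l^a$ is a polynomial of degree at most $l$ in $u\cdot u'$, $|u|^2$ and $|u'|^2$. In particular it does not depend on the coordinates.

Part (a) holds because $n+l>0$. Each term of $L_a$ is a constant times $\sum_\gamma e_\gamma(v)e'_\gamma(v')$, where $(e_\gamma)$ and $(e'_\gamma)$ are orthonormal families of size $\binom{d-2+l}{l}=O(d^k)$. This gives (b).

The degree bound in (c) is immediate. Since $u\cdot u'=v\cdot v'-(v\cdot a)(v'\cdot a)$, and likewise for $|u|^2$ and $|u'|^2$, the kernel $Z^a_l$ is an even polynomial in $a$ of degree at most $2l$. As $m+n$ is odd, $L_a$ is an odd polynomial in $a$ of degree at most $M$.

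By orthogonal invariance, $\mathbb E[L_aL_b]$ depends only on $\rho$. Take $a=(1,0,\dots,0)$ and $b=(\cos\theta,\sin\theta,0,\dots,0)$. We obtain a trigonometric polynomial of degree at most $M$, which is even in $\theta$ and changes sign under $\theta\mapsto\theta+\pi$. It is therefore an odd polynomial in $\rho$. By (b) it is $O(d^k)$ on $[-1,1]$, so its coefficients are $O(d^k)$. This proves (3).

For (d), write $b=\rho a+\sigma e$ and take $e$ as the first coordinate vector of $a^\perp$. Only $\gamma=(l,0,\dots,0)$ contributes to the expectation. By (1),
$$\mathbb E[g(y)H_m(x)H_l(z)]=g_{m+l}\binom{m+l}{l}^{1/2}\rho^m\sigma^l .$$
Finally, $\sigma^lH_l(v'\cdot e)=J_l(v'\cdot a,v'\cdot b,\rho)$. $\square$

**Theorem 1.** *For all unit vectors $a,b$, the sum $T=\sum_if_i(a)f_i(b)$ satisfies $\mathbb ET=K(1-2\theta/\pi)$.*

*Proof.* Expand $f_i(a)f_i(b)$. By Lemma 1(a), a term has mean zero if some $v_j$ with $j\ne i$ occurs in exactly one of its two factors. By (3) and (4), the remaining terms give
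$$\sum_jg_j^2\rho^j+\frac1{K-1}\sum_j\lambda_j\rho^j=\sum_js_j^2\rho^j=1-\frac{2\theta}\pi.\qquad\square$$

### 2.2 Variance

We use two elementary bounds for U-statistics [8]. Let $S$ be the sum of a square-integrable kernel $Y(v_{i_1},\dots,v_{i_r})$ over all ordered tuples of distinct indices. Call $Y$ *degenerate* if it has mean zero in each argument separately. In that case tuples with different index sets are uncorrelated. For any $Y$, disjoint tuples are independent. Hence
$$\mathbb ES^2\le r!\,K^r\|Y\|_2^2\quad(Y\text{ degenerate}),\qquad \operatorname{Var}S\le4K^3\|Y\|_2^2\quad(r=2).\tag{5}$$

**Theorem 2.** *Uniformly in $a,b$, we have $\operatorname{Var}T=K\,V(\rho)+o(K)$, where*
$$V(\rho)=\operatorname{Var}\big[\operatorname{sgn}x\operatorname{sgn}y-Q(x,y,\rho)-Q(y,x,\rho)\big].$$

*Proof.* Put $x_i=v_i\cdot a$ and $y_i=v_i\cdot b$. By (2) and Lemma 1, $\|L_a\|_4^2=O(d^k)$. We sort the terms of $T$ by the number of factors $L$ they contain. Those with none sum to $\sum_ig(x_i)g(y_i)$.

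*One factor.* The terms containing only $L_a$ sum to $-\frac1{K-1}\sum_{i\ne j}g(y_i)L_a(v_i,v_j)$. By Lemma 1(a) and (d), the kernel
$$g(v\cdot b)L_a(v,v')-Q^g(v'\cdot a,v'\cdot b,\rho)$$
is degenerate, and its squared norm is $O(d^k)$. By (5), these terms equal $-\sum_jQ^g(x_j,y_j,\rho)$ plus a remainder of variance $O(d^k)$. In the same way, the terms containing only $L_b$ give $-\sum_jQ^g(y_j,x_j,\rho)$.

*Two factors.* These terms sum to
$$\frac1{(K-1)^2}\sum_i\sum_{j,j'\ne i}L_a(v_i,v_j)L_b(v_i,v_{j'}).$$
By the second bound in (5), the part with $j=j'$ has variance $O(d^{2k}/K)$. For $j\ne j'$, define
$$N(v',v'')=\mathbb E_v[L_a(v,v')L_b(v,v'')].$$
The kernel $L_a(v,v')L_b(v,v'')-N(v',v'')$ is degenerate in its three arguments and has squared norm $O(d^{2k})$. It contributes variance $O(d^{2k}/K)$.

What is left is $\frac{K-2}{(K-1)^2}\sum_{j\ne j'}N(v_j,v_{j'})$. The kernel $N$ is degenerate, so this has variance $O(\|N\|_2^2)$. Since $N$ is the kernel of the operator $L_a^*L_b$, Lemma 1(b) gives
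$$\|N\|_2^2\le\|L_a\|_{\rm op}^2\,\|L_b\|_2^2=O(d^k).$$

Altogether,
$$T=\sum_i\big[g(x_i)g(y_i)-Q^g(x_i,y_i,\rho)-Q^g(y_i,x_i,\rho)\big]+T',$$
where $\operatorname{Var}T'=O(d^k)=o(K)$. The summands are independent and identically distributed. Their variance tends to $V(\rho)$ uniformly, because $g-\operatorname{sgn}$ and $Q^g-Q$ are polynomials of bounded degree with coefficients $O(\delta^2)$. $\square$

### 2.3 Choice of the Correction

At $\rho=0$ the variables $x,y$ are independent, and the Hermite expansion shows that the infimum of $V(0)$ is $W^2$. We now prove that no other angle is harder, and that one correction serves all angles.

**Lemma 2.** *Let $W(\xi)$ be the squared distance, in Gaussian $L^2$, from $z\mapsto\operatorname{sgn}(z-\xi)$ to the polynomials of degree at most $k$. Then $W(\xi)\le W(0)=W$ for every real $\xi$.*

*Proof.* The Hermite coefficients $p_j(\xi)$ of this function satisfy $p_j'=-2\varphi H_j$ for $j\ge0$, and $\sqrt j\,p_j=2\varphi H_{j-1}$ for $j\ge1$. From $W(\xi)=1-\sum_{j\le k}p_j(\xi)^2$ we get $W'=4\varphi u$, where $u=\sum_{j\le k}p_jH_j$. The derivative of $u$ telescopes:
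$$u'=-2\varphi\sum_{j=0}^kH_j^2+2\varphi\sum_{j=1}^kH_{j-1}^2=-2\varphi H_k^2\le0 .$$
Also $u(0)=0$, because $p_0(0)=0$ and $H_{j-1}(0)H_j(0)=0$. So $W(\xi)$ is nondecreasing for $\xi<0$ and nonincreasing for $\xi>0$. $\square$

**Lemma 3.** *For every $\rho\in[-1,1]$, the $L^2$ distance from $\operatorname{sgn}x\operatorname{sgn}y$ to the closed span of $\{x^ny^l:\min(n,l)\le k\}$ is at most $W$.*

*Proof.* If $\rho=\pm1$, the product is almost surely constant. Let $|\rho|<1$, and let $F$ be the component of $\operatorname{sgn}x\operatorname{sgn}y$ orthogonal to the span.

For $l\le k$, the function $\mathbb E[FH_l(z)\mid x]$ is square-integrable and orthogonal to every polynomial in $x$, so it vanishes. Thus, conditionally on $x$, $F$ is orthogonal to the polynomials in $y$ of degree at most $k$. The same holds with $x$ and $y$ exchanged.

Put $\Gamma(x)=\mathbb E[F\operatorname{sgn}y\mid x]$. Given $x$, we have $\operatorname{sgn}y=\operatorname{sgn}(z+\rho x/\sigma)$, and we may subtract from it any polynomial of degree at most $k$ without changing $\Gamma(x)$. Lemma 2 and the Cauchy–Schwarz inequality give $\Gamma(x)^2\le W\,\mathbb E[F^2\mid x]$. Hence $\|\Gamma\|_2\le\sqrt W\,\|F\|_2$.

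Conditioning on $y$ instead shows that $\mathbb E[\Gamma(x)x^n]=\mathbb E[Fx^n\operatorname{sgn}y]=0$ for $n\le k$. Therefore
$$\|F\|_2^2=\mathbb E[\Gamma(x)\operatorname{sgn}x]\le\sqrt W\,\|\Gamma\|_2\le W\|F\|_2.\qquad\square$$

**Lemma 4.** *For every $\epsilon>0$ there is a correction with $V(\rho)\le(W+2\epsilon)^2$ for all $\rho\in[-1,1]$.*

*Proof.* For a function $P(x,y,\rho)$ that is polynomial in $x,y$, let
$$\mathcal E(P,\rho)=\|\operatorname{sgn}x\operatorname{sgn}y-P(x,y,\rho)-P(y,x,\rho)\|_2 .$$
This is convex in $P$. By Lemma 3 and the exchangeability of $(x,y)$, each $\rho_0$ has a polynomial $P(x,y)$, of degree at most $k$ in $y$, with $\mathcal E(P,\rho_0)<W+\epsilon$. The representation $y=\rho x+\sigma z$ and dominated convergence show that $\mathcal E(P,\cdot)$ is continuous on $[-1,1]$. So the inequality holds in a neighborhood of $\rho_0$.

Take a finite subcover and a continuous partition of unity subordinate to it, and combine the corresponding polynomials. By convexity the error is below $W+\epsilon$ everywhere. Now approximate the partition of unity uniformly by polynomials. This gives a polynomial $P(x,y,\rho)$, of degree at most $k$ in $y$, with $\sup_\rho\mathcal E(P,\rho)\le W+2\epsilon$.

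For signs $\iota,\kappa\in\{-1,1\}$, the pair $(\iota x,\kappa y)$ has correlation $\iota\kappa\rho$. By convexity again, the same bound holds for
$$\bar P(x,y,\rho)=\frac14\sum_{\iota,\kappa}\iota\kappa\,P(\iota x,\kappa y,\iota\kappa\rho).$$

The polynomial $J_l$ has degree $l$ in $y$, with a constant leading coefficient. Hence the products $\rho^mH_n(x)J_l$ with $l\le k$ form a basis of the polynomials of degree at most $k$ in $y$. The summand indexed by $(\iota,\kappa)$ multiplies such a product by $\iota^{m+n+1}\kappa^{m+l+1}$. So $\bar P$ contains only terms with $m+n$ and $m+l$ odd. The terms with $n=l=0$ do not depend on $x,y$, and deleting them does not change a variance. The remaining terms form the required correction. $\square$

### 2.4 Rounding to Bits

**Theorem 3.** *Algorithm 1 satisfies $KR\le\frac{\pi^2}4\sup_\rho V(\rho)+o(1)$. Consequently, under the assumptions of part (ii) of the Main Theorem, $\limsup KR^*(K,d)\le t_k^2$.*

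*Proof.* Two vectors at angle at least $1/K$ lie in different cells. Passing to their representatives changes the angle by at most $2/K=o(K^{-1/2})$. So it suffices to treat distinct representatives $a,b$, whose thresholds are independent.

The difference $e_i(a)=f_i(a)-\operatorname{sgn}(v_i\cdot a)$ is a polynomial of degree at most $M$ in Gaussian variables. Lemma 1(a) and (b) give $\|e_i(a)\|_2=O(\delta)$. Apply (2) with $p=16\ln K$. Since $\delta/\eta=\eta$ tends to zero faster than every negative power of $\ln K$, for large $d$ we have
$$\Pr[|e_i(a)|>\eta]\le\big(O(p^{M/2}\eta)\big)^p\le e^{-p}=K^{-16}.$$
Let $\bar f_i$ be $f_i$ truncated to $[-1-\eta,1+\eta]$, and let $\bar T=\sum_i\bar f_i(a)\bar f_i(b)$. Hölder's inequality gives $\|f_i-\bar f_i\|_4\le\|e_i\|_8K^{-2}$, so $\|T-\bar T\|_2=O(1/K)$.

Let $\hat T=(1+\eta)^2\sum_ih_i(a)h_i(b)$. Given the vectors $v_i$, the $2K$ bits are independent, and $h_i$ has mean $\bar f_i/(1+\eta)$. Thus $\hat T$ has conditional mean $\bar T$ and conditional variance
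$$\sum_i\big[(1+\eta)^4-\bar f_i(a)^2\bar f_i(b)^2\big]=\sum_iO\big(\eta+|e_i(a)|+|e_i(b)|\big).$$
The expectation of this quantity is $O(\eta K)$. Theorems 1 and 2 now give
$$\mathbb E\big(\hat T-K(1-2\theta/\pi)\big)^2\le KV(\rho)+o(K).$$
Since $\hat\theta=\frac\pi2-\frac{\pi}{2K}\hat T$, the first claim follows. For the second, apply Lemma 4, let $\epsilon\to0$, and use $\frac\pi2W=t_k$. $\square$

If two vectors lie in the same cell, then $D=0$ and $\hat\theta<0$, so $\max(\hat\theta,0)$ has error at most $1/K$. This gives the extension to all pairs mentioned in Section 1.1.

## 3 Optimality

Throughout this section $d,K\to\infty$. Let $P_j$ be the projection onto the spherical harmonics of degree $j$ in $L^2(\mathcal S^{d-1})$, with the uniform probability measure. Its rank $N_j$ is nondecreasing in $j$, with $N_1=d$ and $N_j\sim d^j/j!$ for fixed $j$. We use the following classical facts [1, Chapter 2]. The kernel of $P_j$ is $N_jG_j(a\cdot b)$, where
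$$G_j(\rho)=\mathbb E(\rho+\mathrm i\sigma\zeta)^j\tag{6}$$
and $\zeta$ is a coordinate of a uniform point of $\mathcal S^{d-2}$. For a uniformly random pair $(a,b)$ with inner product $\rho$,
$$\mathbb E[f(a)f(b)]=\sum_j\|P_jf\|^2\,G_j(\rho).\tag{7}$$
Since $|\rho+\mathrm i\sigma\zeta|\le1$, formula (6) gives, for fixed $|\rho|<1$,
$$\sup_j|G_j(\rho)-\rho^j|\le\frac{\mathbb E|\zeta|}{1-|\rho|}\longrightarrow0 .\tag{8}$$

### 3.1 A Lower Bound for All Codes

Here $h$ may even be a uniformly bounded random map into $\mathbb R^K$, with $D=\frac14|h(a)-h(b)|^2$. Composing $h$ with an independent uniform rotation does not increase $R$, so we assume that its law is rotation invariant. Let $\bar R$ be the mean squared error when $a,b$ are independent and uniform.

Put $\psi=\sqrt{|B|/2}\,h$ and $\varepsilon=\operatorname{sgn}B$. Then
$$\theta-\hat\theta=\varepsilon\,\psi(a)\cdot\psi(b)-\arcsin(a\cdot b)+\Big[\frac\pi2-A-\frac\varepsilon2|\psi(a)|^2-\frac\varepsilon2|\psi(b)|^2\Big].\tag{9}$$
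For $n\ge1$ define
$$\Pi_n=\sum_{j\ge n}P_j,\qquad u_j=\mathbb E\sum_i\|P_j\psi_i\|^2,\qquad \tau_n=\sum_{j\ge n}u_j .$$
Let $\mathcal M$ and $\mathcal A$ be the operators with kernels $\psi(a)\cdot\psi(b)$ and $\arcsin(a\cdot b)$. Put $\mathcal M_n=\Pi_n\mathcal M\Pi_n$ and $\mathcal A_n=\Pi_n\mathcal A\Pi_n$. Applying (7) to the sign of a linear function shows that
$$\mathcal A=\sum_j\frac{\beta_j}{N_j}P_j,\qquad\beta_j\ge0,\qquad\sum_j\beta_j=\frac\pi2 .$$
Moreover $\beta_1=d\,\mathbb E[(a\cdot b)\arcsin(a\cdot b)]\to1$, where $a,b$ are independent and uniform.

**Lemma 5.** *For every $n\ge1$,*
$$\bar R\ge\mathbb E\|\varepsilon\mathcal M_n-\mathcal A_n\|_{\rm HS}^2,\qquad \mathbb E\|\mathcal M_n\|_{\rm HS}^2\ge\frac{\tau_n^2}K,\qquad \tau_n\le\sqrt{K\bar R}+\frac\pi2\min\Big(1,\frac K{N_n}\Big).$$

*Proof.* The quantity $\bar R$ is the expected squared Hilbert–Schmidt norm of the kernel (9). Multiplying by $\Pi_n$ on both sides does not increase this norm, and it annihilates the bracket. This is the first inequality.

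The operator $\mathcal M_n$ is positive semidefinite, has rank at most $K$, and has expected trace $\tau_n$. The Cauchy–Schwarz and Jensen inequalities give the second.

For the third, let $\mathcal P$ be the projection onto the range of $\mathcal M_n$. Then
$$\operatorname{tr}\mathcal M_n\le|\operatorname{tr}\mathcal P(\varepsilon\mathcal M_n-\mathcal A_n)|+\operatorname{tr}\mathcal P\mathcal A_n\le\sqrt K\,\|\varepsilon\mathcal M_n-\mathcal A_n\|_{\rm HS}+\min\big(\operatorname{tr}\mathcal A,\ K\|\mathcal A_n\|_{\rm op}\big).$$
Take expectations and use $\|\mathcal A_n\|_{\rm op}\le\pi/(2N_n)$. $\square$

**Lemma 6.** *Suppose that $KR=O(1)$. Then $K\bar R\le KR+o(1)$, $\tau_1=O(1)$, and $\varepsilon u_j\to c_j$ for each $j\ge1$. In particular, $\liminf\tau_n\ge t_{n-1}$ for each $n\ge1$.*

*Proof.* We first bound the contribution of the excluded pairs. For any $a,b$, choose a unit vector $e$ orthogonal to both. Then $D(a,b)\le2D(a,e)+2D(e,b)$, and $BD(a,e)$ and $BD(e,b)$ have $L^2$ norm at most $|A|+\pi/2+\sqrt R$. So every pair has mean squared error $O(1+A^2)$. For $d\ge3$, an independent uniform pair has angle below $1/K$ with probability at most $K^{-2}$. Hence
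$$\bar R\le R+O(K^{-2})(1+A^2).$$
For an independent uniform pair, $\mathbb E\hat\theta=A+\varepsilon\tau_1$ and $\mathbb E\theta=\pi/2$. By Lemma 5,
$$|A|\le\tau_1+\frac\pi2+\sqrt{\bar R}\le\pi+2\sqrt{K\bar R}.$$
Combining the last two displays gives $K\bar R\le KR+o(1)$. Lemma 5 then gives $\tau_1=O(1)$.

Now fix $|\rho|<1$. For large $K$, the bias at inner product $\rho$ is at most $\sqrt R=o(1)$ in absolute value. The mean of the bracket in (9) does not depend on $\rho$. Subtracting the bias at $\rho=0$, and using (7), (8) and $\tau_1=O(1)$, we find
$$\varepsilon\sum_{j\ge1}u_j\rho^j\longrightarrow\arcsin\rho .$$
These power series are uniformly bounded on the complex unit disc. By Vitali's theorem their coefficients converge to the $c_j$. The last claim follows from Fatou's lemma. $\square$

**Theorem 4.** *For all codes and all affine estimates:*

*(i) if $K\le d$, then $KR\ge\pi^2/4-K/d-o(1)$;*

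*(ii) if $k$ is odd and $K=o(d^{k+2})$, then $KR\ge t_k^2-o(1)$.*

*Proof.* A violation would occur along a subsequence on which $KR$ is bounded, so we may apply Lemma 6.

For (i), expand the first inequality of Lemma 5 with $n=1$, and apply the second:
$$\bar R\ge\frac{\tau_1^2}K-2\varepsilon\sum_{j\ge1}\frac{u_j\beta_j}{N_j}+\frac{\beta_1^2}d=\frac{\tau_1^2}K-\frac{2\varepsilon u_1\beta_1-\beta_1^2}{d}+O(d^{-2}).$$
Multiply by $K\le d$, and use $\liminf\tau_1\ge\pi/2$, $\varepsilon u_1\to1$ and $\beta_1\to1$.

For (ii), take $n=k+2$ in the third inequality of Lemma 5. Since $K/N_{k+2}\to0$, we get $\liminf\sqrt{K\bar R}\ge t_{k+1}$. This equals $t_k$ because $c_{k+1}=0$. $\square$

### 3.2 Super-Bit Hashing for $K\le d$

**Theorem 5.** *For $K\le d$, SBLSH with one batch and $\hat\theta=\pi D/K$ satisfies $K\,\mathbb E(\hat\theta-\theta)^2\le\pi^2/4-K/d+O(1/d)$ for all pairs.*

*Proof.* The projection vectors $w_1,\dots,w_K$ form a uniformly random orthonormal family. Let $X(w)$ indicate that $w^\perp$ separates $a$ and $b$. Then $D=\sum_iX(w_i)$, and each summand has mean $\theta/\pi$. The function $X$ is even. By (6), $G_2(0)=-1/(d-1)$, and $|G_j(0)|\le\mathbb E\zeta^4=O(d^{-2})$ for $j\ge4$. So (7) gives
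$$\operatorname{Cov}(X(w_1),X(w_2))=-\frac{\|P_2X\|^2}{d-1}+O(d^{-2}).$$

Let $(r,\omega)$ be polar coordinates of the projection of $w$ onto a plane containing $a,b$. Choose them so that $X$ indicates $\omega\in[-\theta/2,\theta/2]$ modulo $\pi$. The degree-two harmonic $Y=r^2\cos2\omega$ satisfies
$$\mathbb E[XY]=\frac{2\sin\theta}{\pi d},\qquad\mathbb EY^2=\frac4{d(d+2)} .$$
Hence $\|P_2X\|^2\ge\sin^2\theta/\pi^2$. With $\lambda=(K-1)/(d-1)\le1$ and $t=\pi/2-\theta$, we obtain
$$K\operatorname{Var}\hat\theta\le\theta(\pi-\theta)-\lambda\sin^2\theta+O(1/d)=\frac{\pi^2}4-\lambda-(t^2-\lambda\sin^2t)+O(1/d).$$
The term $t^2-\lambda\sin^2t$ is nonnegative. $\square$

This completes the proof of the Main Theorem. Since the batches of SBLSH are independent, its constant stays at $\pi^2/4-1$ when more full batches are added.

### 3.3 Hyperplane Codes for $K>d$

The gain in Section 2 cannot be obtained by choosing the projection vectors more carefully.

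**Theorem 6.** *Let $h_i(a)=\operatorname{sgn}(w_i\cdot a)$, where the unit vectors $w_i$ have an arbitrary joint law. If $r\ge1$ is a fixed integer and $K=o(d^{r+1})$, then every affine estimate satisfies*
$$KR\ge\sum_{i+j>2r}c_ic_j-o(1).$$

*Proof.* As before, assume rotation invariance and $KR=O(1)$. Since $\mathbb ED=K\theta/\pi$ and the bias tends to zero, $BK\to\pi$. Discarding the bias, we have $\bar R\ge(1-o(1))\,\mathbb E(\pi D/K-\theta)^2$ for independent uniform $a,b$. Expanding the square and integrating over $a$ and $b$ separately gives
$$\mathbb E(\pi D/K-\theta)^2=\frac1{K^2}\,\mathbb E\sum_{i,j}\arcsin^2(w_i\cdot w_j)-\mathbb E\arcsin^2(a\cdot b).$$
This is the Stolarsky-type identity of Bilyk and Lacey [3].

Expand $\arcsin^2$ in powers $\rho^p$. Only even $p$ occur, with nonnegative coefficients $\sum_{i+j=p}c_ic_j$. For every $p$,
$$\frac1{K^2}\sum_{i,j}(w_i\cdot w_j)^p-\mathbb E(a\cdot b)^p=\Big|\frac1K\sum_iw_i^{\otimes p}-\mathbb E\,a^{\otimes p}\Big|^2\ge0,$$
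which is Sidel'nikov's inequality [16]. For even $p>2r$, the terms with $i=j$ show that the left side is also at least $1/K-\mathbb E(a\cdot b)^{2r+2}=(1-o(1))/K$. Summing over $p$ proves the claim. $\square$

For $r=\lfloor\alpha\rfloor$, the optimum over all codes is $t_r^2=\sum_{i,j>r}c_ic_j$, which is strictly smaller than this bound. For $r=1$ the bound is $\pi^2/4-1$. Thus SBLSH is asymptotically the best hyperplane code for $d\ll K\ll d^2$.

### 3.4 Other Calibration Curves

One may also use a code whose mean Hamming distance is a nonlinear function of the angle, and then invert that function. The usual first-order measure of accuracy is the variance divided by the squared slope [14]. We show that, on random pairs, this freedom does not improve the first two constants.

Let $h$ be a binary code with rotation-invariant law. Use the notation of Section 3.1 with $\psi=h/\sqrt K$. For independent uniform $a,b$, the least-squares slope of $1-2D/K$ against $a\cdot b$ is $u_1$. Let $\nu=\mathbb E\operatorname{Var}(1-2D/K\mid a,b)$.

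**Proposition 1.** *If $K\le d$, then $K\nu\ge(\pi^2/4-K/d-o(1))\,u_1^2$. If $K=o(d^2)$, then $K\nu\ge(t_1^2-o(1))\,u_1^2$.*

*Proof.* Let $f$ be a nonconstant $\pm1$-valued function on the sphere with mean $\mu$. Extend it to $\mathbb R^d$ by $f(v)=f(v/|v|)$, and choose $\xi$ with $\mathbb E\operatorname{sgn}(z-\xi)=\mu$. Let $v$ be a standard Gaussian vector and $e$ a unit vector. Taking expectations in $f(v)(v\cdot e-\xi)\le|v\cdot e-\xi|$ gives $\mathbb E[f(v)\,v\cdot e]\le2\varphi(\xi)$.

The square $[-|\xi|,|\xi|]^2$ has Gaussian measure $\mu^2$ and lies in a disc of Gaussian measure $1-e^{-\xi^2}$. Therefore
$$\|P_1f\|^2=\frac{d\,|\mathbb E[f(v)v]|^2}{(\mathbb E|v|)^2}\le\Big(\frac2\pi+o(1)\Big)e^{-\xi^2}\le\Big(\frac2\pi+o(1)\Big)(1-\mu^2).$$
The resulting bound is trivial for constant $f$. Averaging over the bits gives $\tau_1\ge(\pi/2-o(1))u_1$, and so $\tau_2=\tau_1-u_1\ge(t_1-o(1))u_1$.

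By (7), $\mathbb E\mathcal M=\sum_j(u_j/N_j)P_j$. Hence
$$\nu=\mathbb E\|\mathcal M-\mathbb E\mathcal M\|_{\rm HS}^2\ge\frac{\tau_n^2}K-\sum_{j\ge n}\frac{u_j^2}{N_j}.$$
The terms with $j\ge2$ sum to at most $\tau_2^2/N_2=o(\tau_2^2/K)$. Taking $n=1$ and $n=2$ gives the two claims. $\square$

## 4 Relations to Other Hashing Methods

The closest earlier work improves the joint distribution of the hyperplanes. After SBLSH [12], Choromanski, Rowland and Weller [5] proved that orthogonal projections lower the mean squared error for the angular kernel. Lin et al. [15] proposed nearly orthogonal ensembles for $K>d$. Bilyk and Lacey [3] related hyperplane codes to geometric discrepancy and found their optimal uniform distortion in fixed dimension, up to a logarithmic factor. All of these are hyperplane codes and fall under Theorem 6. For general binary embeddings, Yi, Caramanis and Price [18] showed that sign random projections use the optimal order of bits in the worst case over the dimension. A bound of that kind does not separate SRP-LSH from SBLSH.

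It is also known that taking signs is not the best way to quantize redundant projections. Anti-sparse coding [11] and the encoder of Balu, Furon and Jégou [2] choose the bits to improve the reconstruction of the input. Huynh and Saab [9] use noise shaping to make the quantization error decay quickly, but they compare codes through a linear post-processing rather than the Hamming distance. Algorithm 1 borrows from this line of work the idea of moving quantization error out of the signal subspace. What is new is that doing so at degrees up to $k$ gives the exact optimum for the plain Hamming distance.

The polynomial $Q$ acts as a control variate. Li, Hastie and Church [13] reduce variance in a related way, by supplying marginal norms to the decoder. Here the correction is carried by the bits themselves. The comparison of trace, rank and Hilbert–Schmidt norm in Lemma 5 is the idea behind Welch's bound [17]. Error curves with steps at powers of $d$ are known for regression with random features [6].

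## 5 Discussion

The results can be read from the expansion $\pi^2/4=\sum_{i,j}c_ic_j$ of the SRP-LSH constant. Suppose that $K=d^{\alpha+o(1)}$ with $r<\alpha<r+1$ and $r\ge1$. SBLSH removes the term $i=j=1$. No choice of hyperplanes removes more than the terms with $i+j\le2r$. An optimal code removes every term with $\min(i,j)\le r$, because each encoder can cancel whatever has low degree in the vector it does not see.

Theorem 4 does not use that the code is binary. So, in the ranges of the Main Theorem and for affine estimates of the angle, $K$ bits compared by Hamming distance are asymptotically as accurate as $K$ real numbers compared by squared Euclidean distance.

The lower bounds concern affine estimates, apart from the first-order statement of Proposition 1. They do not cover decoders that process the two strings in other ways. The upper bound for $K>d$ uses a small negative offset $A$, which does not affect ranking by Hamming distance. All constants are asymptotic, and we have not tested how large $K/d$ must be for the gain to appear in practice.

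## 6 Conclusion and Future Work

We have determined the leading constant of the minimax error of affine Hamming estimates of the angle, for $K\le d$ and for all polynomial code lengths outside narrow windows around $d,d^3,d^5,\dots$. SBLSH is asymptotically optimal among all binary codes as long as a single batch suffices. For longer codes in this range the optimum is reached by shaping the bits, and it is out of reach of hyperplanes. The constant inside the windows remains open, in particular when $K/d$ tends to a finite limit greater than one.
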